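\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cR}{\mathcal R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Multi-Round Continuous Poker: An Exact Solution of the
One-Bettor Game with Static Hands and General Bet Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Spears's solution of Limit Continuous Poker to any number $k$ of
betting rounds, any two hand distributions, and any closed set of bet
sequences that allows the bettor to stop betting. One player bets and the
other calls or folds. Hands are drawn independently, are redealt if tied, and
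do not change between rounds. The value is given by the minimum of an explicit
convex function of one variable. The minimizer yields a Nash equilibrium
whenever bets are bounded or the bettor's distribution has bounded density
with respect to the caller's. For uniform hands we find all optimal betting
strategies, and we compute the value explicitly for every $k$ and every closed
menu of pot fractions. With no limits, Newman's value $1/14$ becomes
$\frac12\big(4^k-\binom{2k+1}{k}\big)/\big(4^k+\binom{2k+1}{k}\big)$.
The solution also covers one-card hands from a finite deck. As the deck grows,
Newman's game with unrestricted integer bets tends to the value
$(4\pi^2-39)/(4\pi^2-36)$ antes, and not to the $1/7$ suggested by earlier
computations.
\end{abstract}

\tableofcontents

\section{Introduction}

In continuous poker each player holds a private number, and the larger number
wins at showdown. These models are small enough to solve exactly, and they
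show how bluffing and bet sizing depend on each other. Spears \cite{spears}
recently solved Limit Continuous Poker (LCP), in which the bet must lie between
two limits. His solution uses three features of that game: there is one round,
the legal sizes form an interval, and both hands are uniform. He lists the
first and third among its limitations and proposes discrete sizes for further
study.

This paper removes all three restrictions at once. We keep the remaining
rules of LCP: only one player bets, there are no raises, and no further cards
are dealt.

\subsection{Related Work and Background}

\subsubsection{One Round with Uniform Hands}

Von Neumann \cite{vnm} solved the game with one fixed bet size; see
\cite{ff03} for its admissible strategies. Newman \cite{newman} allowed any
size and found the value $1/14$ of the initial pot. For sizes in $[L,U]$,
Spears \cite[Theorems 5.1 and 6.1]{spears} constructed an equilibrium and
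obtained
\begin{equation}\label{eq:spears}
V=\frac{1-r^3-t^3}{14-2(r^3+t^3)},\qquad r=\frac{L}{1+L},\quad t=\frac1{1+U}.
\end{equation}
He noted that this is invariant under $(L,U)\mapsto(1/U,1/L)$.

Other work changes the model in directions that we do not pursue. Karlin and
Restrepo \cite{kr} extend Borel's model, in which the first player folds instead
of checking. Ferguson, Ferguson and Gawargy \cite{ffg} enlarge von Neumann's
betting tree. Bernasconi, Lorenz and Sp\"ohel \cite{bls} let a coin toss reverse
the showdown.

\subsubsection{Several Rounds}

In Basic Endgame the bettor holds either a sure winner or a sure loser. Its
multi-round version is solved by Ferguson and Ferguson \cite{ff07}, and appears
as the clairvoyant game in Chen and Ankenman \cite{ca}. The calling and bluffing
frequencies of Section~\ref{sec:solving}, and the principle of betting a
constant fraction of the pot, come from that model. What we add is a proof
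that a game with arbitrary intermediate hands splits into copies of this
endgame, linked by a single multiplier.

\subsubsection{Finite Decks}

Krityakierne, Thanatipanonda and Zeilberger \cite{ktz} computed equilibria of
the one-round games with $n$ cards by linear programming. For Newman's game with
integer bets, they observed that the value stops changing once the maximum bet
is large. They suggested that this value tends to Newman's as $n\to\infty$.

\subsection{Our Contributions}

All results concern the one-bettor game with static, untied hands defined in
Section~\ref{sec:game}.

\begin{itemize}
\item \textbf{General solution.} We determine the value and an optimal calling
strategy for every number of rounds, betting rule and pair of distributions.
We give an optimal betting strategy when the rule is bounded or the bettor's
distribution has bounded density with respect to the caller's
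(Theorem~\ref{thm:main}).

\item \textbf{Classification.} For uniform hands we find all optimal betting
strategies, and show that the calling frequencies against value bets are
forced (Theorem~\ref{thm:unique}). This strengthens \cite{spears} even for LCP,
where one equilibrium was constructed.

\item \textbf{Explicit formulas.} For uniform hands, $k$ rounds and any closed
menu of pot fractions, we give the bet sizes and the value
(Theorems~\ref{thm:sizes} and~\ref{thm:value}). Formula \eqref{eq:spears} is the
case of one round and one interval.

\item \textbf{Consequences.} For uniform hands, the reciprocal symmetry holds
for every menu in one round and fails for every $k\ge2$. We also find the
many-round limits of the value, and correct the large-deck limit suggested in
\cite{ktz} (Sections~\ref{sec:compare} and~\ref{sec:param}).
\end{itemize}

\subsection{Outline}

Sections~\ref{sec:prelim} and~\ref{sec:game} set up the game.
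Section~\ref{sec:solving} introduces the quantities from which the solution is
built, and Sections~\ref{sec:nash} and~\ref{sec:value} state it.
Section~\ref{sec:compare} specializes it to earlier models, and
Section~\ref{sec:param} varies its parameters. The four theorems are proved in
the appendices.

\section{Preliminaries and Conventions}\label{sec:prelim}

\subsection{Game-Theoretic Concepts}

Our games are two-player and zero-sum. A game has \emph{value} $V$ if the
supremum of what the bettor can guarantee, and the infimum of what the caller
can hold him to, both equal $V$. A strategy is \emph{optimal} if it guarantees
$V$. The Nash equilibria are the pairs of optimal strategies. Strategies are
Borel measurable and may be randomized.

\subsection{Conventions}

\begin{description}
\item[Units.] Each player antes $1/2$, so the initial pot is $1$. Payoffs are the
bettor's net winnings.
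\item[Bet sizes.] A size $s$ is a fraction of the current pot, and $s=0$ is a
check. We often use the coordinate $p=s/(1+s)\in[0,1)$.
\item[Integrability.] The bettor must use a strategy whose expected final pot,
if every bet is called, is finite. This makes every expected payoff well
defined. It is no restriction when sizes are bounded.
\end{description}

\section{Multi-Round Continuous Poker}\label{sec:game}

Fix $k\ge1$. A \emph{line} is a sequence
$\ell=(s_1,\dots,s_k)\in[0,\infty)^k$. Its \emph{truncations} are
$\ell^j=(s_1,\dots,s_j,0,\dots,0)$ for $0\le j\le k$. A \emph{rule} is a
nonempty closed set $\cR$ of lines that contains all truncations of its members.
Limits in each round, whole-chip bets, fixed bet amounts and finite stacks all
define rules.

\begin{definition}
Let $\cR$ be a rule. Let $F,G$ be probability measures on $[0,1]$ with
$Z=(F\times G)\{x\ne y\}>0$.
\begin{itemize}
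\item The bettor receives $X\sim F$ and the caller independently receives
$Y\sim G$. The deal is repeated if $X=Y$. Each player sees only their own hand.
\item In round $j=1,\dots,k$ the bettor chooses a size $s_j$ with
$(s_1,\dots,s_j,0,\dots,0)\in\cR$. If $s_j=0$, the round ends. Otherwise the
caller either matches the bet or folds and concedes the pot.
\item If the caller never folds, the higher hand wins the pot.
\end{itemize}
\end{definition}

LCP has $k=1$, $\cR=\{0\}\cup[L,U]$, and $F=G$ uniform on $[0,1]$. If $F=G$ is
uniform on $n$ points, the players hold different cards from a deck of $n$.
Below, $\Pr$ and $\EE$ refer to independent $X\sim F$ and $Y\sim G$, before
conditioning on $X\neq Y$.

Along a line, the pot after round $j$ and the amount bet in that round are
\[
P_j=\prod_{i\le j}(1+2s_i),\qquad B_j=s_jP_{j-1}=\tfrac12(P_j-P_{j-1}).
\]
We write $P=P_k$. A fold ends the game, so a betting strategy simply assigns a
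random line to each hand.

A calling strategy is described by the probability $\rho_j(y,\ell)$ that hand
$y$ has not folded after round $j$. This depends on $\ell$ only through
$\ell^j$. It satisfies $1=\rho_0\ge\rho_1\ge\dots\ge\rho_k\ge0$, with
$\rho_j=\rho_{j-1}$ when $s_j=0$. The expected amount called is
\[
T(y,\ell)=\sum_jB_j\rho_j(y,\ell),\qquad 0\le T\le\tfrac12(P-1).
\]
The bettor wins the caller's ante and calls, less the whole pot if he loses a
showdown. His expected payoff is therefore
\begin{equation}\label{eq:payoff}
\frac12+\frac{\EE\,g(X,Y,\ell)}{Z},\qquad
g(x,y,\ell)=\one_{\{x\ne y\}}T(y,\ell)-\one_{\{y>x\}}P\rho_k(y,\ell).
\end{equation}

\section{Solving for Nash Equilibrium}\label{sec:solving}

This section defines the ingredients of the solution. The indifference
arguments are motivation only; the proofs assume nothing about the shape of an
equilibrium.

\subsection{Calling Frequencies}

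Put $u(x)=G((x,1])$ and $\delta(x)=G(\{x\})$. The caller's \emph{rank} is
\[
W=u(Y)+\xi\,\delta(Y),
\]
where she draws $\xi$ once, uniformly from $[0,1]$. This is the usual randomized
quantile transform, so $W$ is uniform on $[0,1]$. Strong hands have small rank.

A hopeless hand is indifferent to betting $s$ if the bet is called with
probability $1/(1+s)$. This suggests the products
\[
Q_j=\prod_{i\le j}(1-p_i),\qquad A_j=P_jQ_j=\prod_{i\le j}(1+p_i).
\]
We write $Q=Q_k$ and $A=A_k$. Then $1\le A\le\min(P,2^k)$, and
\begin{equation}\label{eq:telescope}
B_jQ_j=A_j-A_{j-1}.
\end{equation}

\subsection{Bluffing Frequencies}

To each unit of probability with which $\ell$ is played for value, attach
\[
w_j(\ell)=\frac{A}{A_{j-1}}-\frac{A}{A_j}=p_j\prod_{i>j}(1+p_i)
\]
units of bluffs that follow $\ell$ through round $j$ and then give up. These
weights sum to $A-1$. For a measure $\lambda$ on $\cR$, the resulting
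\emph{bluff measure} is
\begin{equation}\label{eq:beta}
\beta_\lambda(\Gamma)=\sum_{j=1}^k\int w_j(\ell)\,
\one_{\{\ell^j\in\Gamma\}}\,d\lambda(\ell).
\end{equation}

\subsection{Reduction to One Unknown}

Give each hand a choice among the \emph{options} $\cR\cup\{\star\}$. Choosing a
line means playing it for value; this includes the all-check line $0$. Choosing
$\star$ means serving as a bluff. Define
\[
C(x,\ell)=u(x)P+\tfrac12\delta(x)(P-1),\qquad A(\star)=C(x,\star)=0.
\]
A value hand and its bluffs use $A$ units of probability. Together they fall
short of always winning the ante by at most $C$, as we will prove. There is one
unit of probability in all, and we attach a multiplier $m$ to this constraint:
\begin{equation}\label{eq:Phi}
H(m,x)=\sup_{o\in\cR\cup\{\star\}}\big(mA(o)-C(x,o)\big),\qquad
\Phi(m)=-m+\int H(m,x)\,dF(x).
\end{equation}
The function $H(\cdot,x)$ is convex and $2^k$-Lipschitz, so $\Phi$ is convex and
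continuous. For $m\le0$ we have $\Phi(m)=-m$. For $m\ge1$ the line $0$ is at
least as good as $\star$; since every line has $A\ge1$, the function $\Phi$ is
nondecreasing there. Thus a minimizer of $\Phi$ on $[0,1]$ is a global
minimizer.

\begin{definition}
A \emph{balanced selection at $m$} is a random option $O$, drawn given $X$, that
almost surely attains $H(m,X)$ and satisfies $\EE A(O)=1$.
\end{definition}

Given such a selection, let $\lambda(\Gamma)=\Pr(O\in\Gamma)$ for
$\Gamma\subseteq\cR$. Then
$\beta_\lambda(\cR)=\int(A-1)\,d\lambda=\Pr(O=\star)$. So the hands that choose
$\star$ supply exactly the bluffs required.

\section{Nash Equilibrium Strategy Profile}\label{sec:nash}

\begin{theorem}[General solution]\label{thm:main}
Let $m$ minimize $\Phi$ on $[0,1]$.
\begin{enumerate}
\item[(a)] The game has value $V=\frac12+\Phi(m)/Z$.
\item[(b)] It is optimal to call a bet in round $j$ exactly when
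\[
W\le\frac{m}{(1+s_1)\cdots(1+s_j)}.
\]
\item[(c)] Suppose that $\cR$ is bounded, or that $F\le cG$ as measures for some
constant $c$. Then a balanced selection at $m$ exists. For any such selection
$O$, it is optimal to play the line $O$ when $O\ne\star$, and otherwise to play
a line drawn independently from $\beta_\lambda/\beta_\lambda(\cR)$. If $F$ is
atomless, the bluffing lines may be assigned to the hands with $O=\star$ in any
way that gives them this distribution.
\end{enumerate}
Under the hypothesis of (c), these strategies form a Nash equilibrium. If in
addition $F$ and $G$ are atomless, both can be taken pure.
\end{theorem}

The proof is in Appendix~\ref{app:nash}. Note that $F$ affects the calling
thresholds, and the set of best options for each hand, only through the number
$m$.

We say that hands are \emph{uniform} if $F=G$ is uniform on $[0,1]$. In that
case we can describe all optimal betting strategies. Put
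\begin{equation}\label{eq:h}
h(z)=\sup_{\ell\in\cR}(A-zP)\quad(z\ge0),\qquad K=2\int_0^1h(z)\,dz.
\end{equation}
Call a line \emph{$z$-efficient} if it attains $h(z)$. Such a line exists for
every $z>0$, because $\cR$ is closed and $A$ is bounded.

\begin{theorem}[Uniform hands]\label{thm:unique}
Let hands be uniform and let $\cR$ be any rule. Then $m=1/K$ and $V=(1-m)/2$.
\begin{enumerate}
\item[(a)] For a betting strategy, put
\[
\lambda(\Gamma)=\Pr(X>1-m,\ \ell\in\Gamma),\qquad
\beta(\Gamma)=\Pr(X<1-m,\ \ell\in\Gamma).
\]
The strategy is optimal if and only if $\beta=\beta_\lambda$ and almost every
hand $x>1-m$ almost surely plays a $\frac{1-x}{m}$-efficient line.
\item[(b)] Let $\ell$ be $z$-efficient for some $z\in(0,1]$, and let $s_j>0$.
Then every optimal calling strategy has $\int_0^1\rho_j(y,\ell)\,dy=mQ_j$.
\end{enumerate}
\end{theorem}

In particular, with uniform hands the value is half the bluffing frequency,
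whatever the rule.

It remains to find the efficient lines. A \emph{menu} is a closed set
$S\subseteq[0,\infty)$ containing $0$. It defines the rule $\cR=S^k$. Let
\[
E=\{s/(1+s):s\in S\}\cup\{1\}.
\]
The \emph{gaps} of $S$ are the components $(a,b)$ of $[0,1]\setminus E$.

\begin{theorem}[Bet sizes]\label{thm:sizes}
Let $\cR=S^k$. For all but countably many $z\in(0,1)$, the $z$-efficient lines
are as follows, where $p=1-(2z)^{1/(k+1)}$.
\begin{enumerate}
\item[(i)] If $p<0$, check in every round.
\item[(ii)] If $p\in E$, take $p_1=\dots=p_k=p$.
\item[(iii)] If $p$ lies in a gap $(a,b)$, take $j$ of the $p_i$ equal to $b$ and
the rest equal to $a$, in any order. Here $j\in\{0,\dots,k\}$ is determined by
\begin{equation}\label{eq:j}
(1-a)^{k-j}(1-b)^{j+1}<2z<(1-a)^{k-j+1}(1-b)^{j}.
\end{equation}
\end{enumerate}
\end{theorem}

For example, take uniform hands and no limits. The hand
$x=1-\frac m2(1+s)^{-(k+1)}$ bets the fraction $s$ in every round. Each unit of
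these hands is accompanied by $p(1+p)^{k-j}$ units of bluffs that stop after
round $j$, where $p=s/(1+s)$. The caller pays the $j$th bet when
$y\ge1-m(1+s)^{-j}$.

Theorems~\ref{thm:unique} and~\ref{thm:sizes} are proved in
Appendices~\ref{app:unique} and~\ref{app:menu}.

\section{Game Value}\label{sec:value}

\begin{theorem}\label{thm:value}
With uniform hands, $k$ rounds and menu $S$, the value is
\[
V=\frac12\cdot\frac{I-1}{I+1},
\]
where
\[
I=(k+1)\int_E(1-p^2)^k\,dp+
\sum_{\text{gaps }(a,b)}\frac{(1-a^2)^{k+1}-(1-b^2)^{k+1}}{a+b}.
\]
The multiplier is $m=2/(I+1)$.
\end{theorem}

The proof is in Appendix~\ref{app:menu}. The menu $\{0\}\cup[L,U]$ has the gaps
$(0,r)$ and $(1-t,1)$, with $r,t$ as in \eqref{eq:spears}. This gives the
$k$-round version of LCP.

\begin{corollary}\label{cor:lcp}
With uniform hands, $k$ rounds and limits $L\le U$,
\begin{equation}\label{eq:Ilcp}
I=\frac{1-(1-r^2)^{k+1}}{r}+(k+1)\int_r^{1-t}(1-p^2)^k\,dp+t^{k+1}(2-t)^k.
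\end{equation}
The first term is $0$ if $L=0$, and $t=0$ if there is no upper limit. With no
limits at all,
\[
V=\frac12\cdot\frac{4^k-\binom{2k+1}{k}}{4^k+\binom{2k+1}{k}}.
\]
\end{corollary}

The last formula uses the Wallis integral
$(k+1)\int_0^1(1-p^2)^k\,dp=4^k/\binom{2k+1}{k}$. The first values are
\[
\begin{array}{l|cccc}
k&1&2&3&4\\\hline
L=U=1&1/18&7/78&37/330&175/1374\\
\text{no limits}&1/14&3/26&29/198&65/382
\end{array}
\]

\section{Comparison with Earlier Models}\label{sec:compare}

\subsection{One Round}

\begin{corollary}\label{cor:cubes}
With uniform hands, one round and any menu $S$,
\[
V=\frac{1-D}{14-2D},\qquad D=\sum_{\text{gaps }(a,b)}(b-a)^3.
\]
The value is unchanged if every positive size is replaced by its reciprocal.
Among menus with at most $n$ positive sizes, the value is maximized only by the
sizes $i/(n+1-i)$, $1\le i\le n$.
\end{corollary}

\begin{proof}
For $k=1$, a gap contributes
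\[
(b-a)(2-a^2-b^2)=2\int_a^b(1-p^2)\,dp-\tfrac13(b-a)^3
\]
to $I$. Hence $I=(4-D)/3$, which gives the formula. The map $s\mapsto1/s$ acts as
$p\mapsto1-p$, so it preserves the lengths of the gaps. With at most $n$ sizes
there are at most $n+1$ gaps, of total length $1$. By strict convexity, $D$ is
smallest exactly when there are $n+1$ equal gaps.
\end{proof}

For LCP we have $D=r^3+t^3$, so the two cubes in \eqref{eq:spears} come from the
two gaps of the menu. Here $m=6/(7-D)$. Our strategies give Spears's bluffing
threshold $1-m$, his calling threshold $1-m/(1+s)$, and his value hand
$1-m/(2(1+s)^2)$.

\subsection{Unequal Distributions}

In Basic Endgame the bettor has $u=0$ with some probability $q$, and $u=1$
otherwise. Then $\Phi(m)=m(q\sup A-1)$ on $[0,1]$, and we recover the known
value $V=\min(1,q\sup A)-\frac12$.

For an example with a continuum of hands, take one round with no limits. Let
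$Y$ be uniform and let $\Pr(X>1-v)=v^\alpha$, where $\alpha>0$. Here
$h(z)=1-z+(1-\sqrt{2z})_+^2$, and integration gives
\[
\Phi(m)=-m+\frac{m^{\alpha+1}}{\alpha+1}
\Big(1+\frac{2^{-\alpha}}{2\alpha+1}\Big),\qquad
V=\frac12-\frac{\alpha}{\alpha+1}
\Big(1+\frac{2^{-\alpha}}{2\alpha+1}\Big)^{-1/\alpha}.
\]
Newman's game is the case $\alpha=1$.

\subsection{Finite Decks}

\begin{corollary}\label{cor:deck}
For any rule $\cR$, the value with a deck of $n\ge2$ cards is
\[
V_n=\frac12+\frac1{n(n-1)}\min_{0\le M\le n}\Big[-nM+\sum_{i=0}^{n-1}
\sup_{\ell\in\cR}\Big(MA-iP-\frac{P-1}2\Big)_+\Big].
\]
As $n\to\infty$, it tends to the value of the same rule with uniform hands.

Now take one round, an ante of $1$, and bets in $\{0,1,\dots,N\}$, as in
\cite{ktz}. The value is the same for all $N\ge2\sqrt n$, and this common value
tends to
\[
\frac{4\pi^2-39}{4\pi^2-36}=0.1375\ldots<\frac17.
\]
\end{corollary}

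\begin{proof}
Apply Theorem~\ref{thm:main} with $u=i/n$, $\delta=1/n$, $Z=(n-1)/n$ and $M=nm$.
For the card with $u=i/n$ we have $iP/n\le C\le(i+1)P/n$. For $m\in[0,1]$, the
function $u\mapsto\sup_\ell(mA-uP)_+$ is nonincreasing with values in
$[0,2^k]$. Comparing upper and lower Riemann sums shows that $\Phi$ is within
$2^k/n$ of its counterpart for uniform hands. This proves convergence.

For $k=1$, the expression inside the supremum is the positive part of
\[
M-i+\frac{Ms}{1+s}-(2i+1)s.
\]
This is nonincreasing for $s\ge\sqrt n$. A bet of $N$ antes has size $N/2$, so
every $N\ge2\sqrt n$ gives the value of the menu
$\{0,\frac12,1,\frac32,\dots\}$. The gaps of that menu have lengths
$2/(j(j+1))$ for $j\ge2$. Partial fractions give
$\sum_{j\ge1}(j(j+1))^{-3}=10-\pi^2$, so $D=79-8\pi^2$. Measured in antes, the
limit is $2V=(1-D)/(7-D)$.
\end{proof}

As a check, take a single pot-sized bet and $n=4,7,8,9$. The formula gives
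$2V_n=\frac1{12},\frac2{21},\frac3{28},\frac19$, in agreement with \cite{ktz}.

\section{Parameter Analysis}\label{sec:param}

Hands are uniform throughout this section.

\subsection{Effect of the Limits}

Expanding \eqref{eq:Ilcp} for fixed $k$ and small $r,t$ gives
\[
I(r,t)=I(0,0)-\frac{k(k+1)}6r^3+O(r^5+t^{k+2}).
\]
The order in $t$ follows from $\partial I/\partial t=-kt^{k+1}(2-t)^{k-1}$. Thus
the symmetry between $r$ and $t$ fails for every $k\ge2$. For example, with two
rounds,
\[
I=\tfrac85-r^3-t^4+\tfrac25(r^5+t^5).
\]

\subsection{Effect of the Number of Rounds}

\begin{corollary}
Let $k\to\infty$.
\begin{enumerate}
\item[(a)] For fixed limits $0<L\le U$, the value tends to $1/(2+4L)$, which does
not depend on $U$.
\item[(b)] For $L=0$ and fixed $U>0$, the value is
$\frac12-(2+o(1))/\sqrt{\pi k}$.
\item[(c)] If the only restriction is that the bets total at most $N$, the value
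tends to $\Lambda/(8+2\Lambda)$, where $\Lambda=\ln(1+2N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the last two terms of \eqref{eq:Ilcp} total at most $(k+2)(1-r^2)^k$, so
$I\to1/r$. In (b), the substitution $p=v/\sqrt k$ and dominated convergence give
$I\sim\frac12\sqrt{\pi k}$.

In (c), the rule is $\{P\le1+2N\}$. Since $\ln(1+p)$ is a concave function of
$\ln(1+2s)$, equal sizes maximize $A$ for a given $P$. This rule therefore has
the same function $h$ as $[0,U]^k$, where $(1+2U)^k=1+2N$. Now $r=0$ and
$k(1-t)\to\Lambda/2$, so \eqref{eq:Ilcp} gives $I\to1+\Lambda/2$.
\end{proof}

\section{Conclusion}

\subsection{Summary of Key Results}

With one bettor and static, untied hands, the value is found by minimizing a
convex function of one variable, for every rule and every pair of
distributions. For uniform hands and a menu of pot fractions, both the value
and the strategies are explicit. The solutions of von Neumann, Newman and
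Spears are one-round special cases.

\subsection{Limitations and Future Directions}

The caller cannot bet or raise, and split pots are not covered. Spears also
asks about rounds separated by new information, which our theorem does not
address. Our argument relies on bluffs being interchangeable, and this can fail
when a later card may improve a weak hand. It would be interesting to know
whether a few multipliers can replace $m$ in that setting.

\appendix

\section{Proof of Nash Equilibrium}\label{app:nash}

By \eqref{eq:payoff}, we must show that each player can guarantee $\Phi(m)$ as a
bound on $\EE g$.

\subsection{The Caller's Guarantee}

\begin{lemma}\label{lem:caller}
Let $m\in[0,1]$, and let the caller call a bet in round $j$ exactly when
$W\le mQ_j$. Then for every hand $x$ and every $\ell\in\cR$,
\[
J(x,\ell):=\int g(x,y,\ell)\,dG(y)\le-m+H(m,x).
\]
\end{lemma}

\begin{proof}
Write $u=u(x)$ and $\delta=\delta(x)$. Up to null sets, $\{Y>x\}=\{W<u\}$ and
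$\{Y=x\}=\{u<W<u+\delta\}$. We use induction on the number of positive entries
of $\ell$.

For $\ell=0$ we have $J=-u=-m+(mA-C)$, as required. For $\ell\ne0$,
\begin{equation}\label{eq:J}
J(x,\ell)=\sum_jB_j(mQ_j-d_j)-P\min(u,mQ),\qquad
d_j=\min\big(\delta,(mQ_j-u)_+\big).
\end{equation}
By \eqref{eq:telescope}, $\sum_jB_jQ_j=A-1$.

\emph{Case 1: $mQ\le u$.} Then $J\le m(A-1)-mPQ=-m$, and $H\ge0$.

\emph{Case 2: $mQ\ge u+\delta$.} Every $d_j$ equals $\delta$, so
\[
J=m(A-1)-\tfrac12\delta(P-1)-uP=-m+(mA-C).
\]

\emph{Case 3: $u<mQ<u+\delta$.} Let $j$ be the last round with $s_j>0$. Then
$Q_j=Q$ and $mQ_j-d_j=u$. Under both $\ell$ and $\ell^{j-1}$, all better hands
reach the showdown. Hence
\[
J(x,\ell)-J(x,\ell^{j-1})=B_ju-(P_j-P_{j-1})u=-B_ju\le0,
\]
and the induction hypothesis applies to $\ell^{j-1}\in\cR$.
\end{proof}

Integrating the lemma gives $\EE g\le\Phi(m)$ against every betting strategy.

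\subsection{Existence of a Balanced Selection}

We use two standard facts.

The first is the measurable maximum theorem \cite[Theorem 18.19]{ab}. Suppose a
function is measurable in $x$ and continuous in $o$, where $o$ lies in a
separable metric space. Maximize it over a measurable correspondence with
nonempty compact values. Then the maximizers form another such correspondence,
and it has a measurable selector.

The second is a case of Danskin's theorem \cite{danskin}. If $A$ and $C$ are
continuous on a compact set, then the left and right derivatives of
$m\mapsto\max_o(mA(o)-C(o))$ are the least and greatest values of $A$ among the
maximizers.

\begin{lemma}\label{lem:select}
Under the hypothesis of Theorem~\ref{thm:main}(c), a balanced selection at the
minimizer $m$ exists. It can be taken deterministic if $F$ is atomless. Every
balanced selection at $m$ satisfies
$\int P\,d(\lambda+\beta_\lambda)<\infty$.
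\end{lemma}

\begin{proof}
Regard $\star$ as an isolated point. Put $e=u+\delta/2$, so that
$C=eP-\delta/2$. Note that $e(Y)\ge W/2$.

If $\cR$ is bounded, the set of options is compact. Otherwise $F\le cG$, so
$e(X)>0$ almost surely. On the set $\{e\ge1/N\}$, a line with
$P>N(2^{k+1}+1)$ is worse than $\star$ for every multiplier at most $2$. So on
each of countably many Borel sets of hands, which cover almost every hand, we
may restrict to a fixed compact set of options.

Two applications of the measurable maximum theorem now give measurable options
$o^-(x)$ and $o^+(x)$. They attain $H(m,x)$, and have the least and greatest $A$
among the options that do so. By Danskin's theorem and dominated convergence,
the one-sided derivatives of $\Phi$ at $m$ are $\EE A(o^\pm(X))-1$. Since $m$ is
a global minimizer,
\[
\EE A(o^-(X))\le1\le\EE A(o^+(X)).
\]
A suitable mixture of $o^-$ and $o^+$ is therefore balanced. If $F$ is atomless,
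use $o^-$ below a cutoff and $o^+$ above it. Then $\EE A$ is continuous in the
cutoff, so some cutoff makes it $1$.

Since $\int P\,d\beta_\lambda\le2^k\int P\,d\lambda$, it remains to show that
$\int P\,d\lambda<\infty$. This is clear if $\cR$ is bounded, so assume
$F\le cG$. If $m=0$, a selected line has $C=0$, and $e>0$ then forces $P=1$. If
$m>0$, a selected line is $z$-efficient for $z=e(x)/m$. Thus $-P$ is a
subgradient at $z$ of the finite convex function $h$ in \eqref{eq:h}, and
$P\le-h'_-(z)$. The function $-h'_-$ is positive and nonincreasing, so
\[
\int P\,d\lambda\le c\,\EE\Big[-h'_-\Big(\frac W{2m}\Big)\Big]
\le2mc\Big(h(0)-h\Big(\frac1{2m}\Big)\Big)<\infty.\qedhere
\]
\end{proof}

\subsection{The Bettor's Guarantee}

\begin{lemma}\label{lem:identity}
For every calling strategy, every hand $y$ and every line $\ell$,
\[
\sum_jw_j(\ell)\big(T(y,\ell^j)-P_j\rho_j(y,\ell)\big)=-T(y,\ell).
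\]
\end{lemma}

\begin{proof}
We have $w_jP_j=s_jA/Q_{j-1}=B_jA/A_{j-1}$ and
$\sum_{i\ge j}w_i=A/A_{j-1}-1$. The coefficient of $\rho_j$ on the left is
therefore $B_j(A/A_{j-1}-1)-B_jA/A_{j-1}=-B_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First assume the hypothesis of (c), and let the bettor use the strategy given
there. By Lemma~\ref{lem:select} it exists and has finite expected pot, so the
integrals below converge absolutely. Fix any calling strategy and any hand $y$,
and put $\tau=\int T(y,\ell)\,d\lambda\ge0$.

The line $\ell^j$ has final pot $P_j$, and $\rho_k(y,\ell^j)=\rho_j(y,\ell)$.
Lemma~\ref{lem:identity} therefore gives
\[
\int\big(T(y,\ell)-P\rho_k(y,\ell)\big)\,d\beta_\lambda(\ell)=-\tau.
\]
Also $g\ge\one_{\{x\ne y\}}(T-P\rho_k)$. We claim that
\begin{equation}\label{eq:bluffs}
\EE[g(X,y,\ell);\,O=\star]\ge-\tau.
\end{equation}
If $\Pr(O=\star)=0$, both sides vanish. Otherwise, if the bluffing line is drawn
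independently, the left side is at least
$-\tau\Pr(X\ne y\mid O=\star)\ge-\tau$. If $F$ is atomless, then $X\ne y$ almost
surely, and \eqref{eq:bluffs} holds without independence.

For the other hands, $T\le(P-1)/2$ and $\rho_k\le1$ give
\[
g\ge T-\tfrac12(P-1)\one_{\{x=y\}}-P\one_{\{y>x\}}.
\]
The term $T$ contributes $\tau$, which cancels the right side of
\eqref{eq:bluffs}. Adding the two bounds and integrating over $y$, we obtain
\[
\EE g\ge-\EE C(X,O)=\EE H(m,X)-m\,\EE A(O)=\Phi(m).
\]
Together with Lemma~\ref{lem:caller}, this proves (a), (b) and (c) under the
hypothesis of (c).

If $G$ is atomless, the calling strategy is pure. If $F$ is atomless, take $O$
deterministic. An atomless probability measure on $[0,1]$ can be mapped
measurably to any Borel probability measure on $\mathbb R^k$. So the bluffing
lines can also be assigned deterministically.

Finally, drop the hypothesis of (c). Lemma~\ref{lem:caller} still applies. The
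bettor may restrict himself to the bounded rule $\cR\cap[0,N]^k$. The
corresponding functions $\Phi_N$ increase to $\Phi$, and by Dini's theorem they
do so uniformly on $[0,1]$. His guarantees $\min\Phi_N$ thus tend to $\Phi(m)$,
which proves (a) and (b) in general.
\end{proof}

\section{Uniform Hands: Complete Proofs}\label{app:unique}

We prove Theorem~\ref{thm:unique}. Here $u=1-x$, $\delta=0$ and $Z=1$.

\subsection{The Multiplier}

Since $A\le P$ and $0\in\cR$, we have $h(z)\ge1-z$, $h(1)=0$, and $h(z)<0$ for
$z>1$. In particular $K\ge1$. For $0<m\le1$ we have $H(m,x)=m\,h(u/m)_+$, so
\[
\Phi(m)=-m+Km^2/2.
\]
The unique minimizer on $[0,1]$ is $m=1/K$, and $V=(1-m)/2$.

The convex function $h$ is differentiable at almost every $z$. At such a point
every $z$-efficient line has $P=-h'(z)$ and $A=A(z):=h(z)-zh'(z)$. Integration
by parts gives
\begin{equation}\label{eq:KA}
\int_0^1A(z)\,dz=K.
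\end{equation}

\subsection{Optimal Betting Strategies}

Suppose the conditions in (a) hold. Assign $\star$ to the hands with $u>m$, and
to each other hand the line it plays. These options attain $H$, and
$\EE A=mK=1$ by \eqref{eq:KA}. The strategy is then optimal by
Theorem~\ref{thm:main}(c).

Conversely, let the strategy be optimal, and play it against the caller of
Lemma~\ref{lem:caller}. Equality must hold in that lemma almost surely. By
\eqref{eq:J}, a hand with $u<m$ has $J=-m+(mA-uP)_+$ for every line, including
$0$. Such a hand has $H\ge m-u>0$, so its line must be $(u/m)$-efficient.

If this line is nonzero, let $j$ be the round of its last bet. Deleting that bet
changes $mA-uP$ by $-B_j(mQ-2u)$. Efficiency therefore gives
\begin{equation}\label{eq:half}
u\le mQ/2.
\end{equation}

To identify $\beta$, we perturb the caller. Fix a round $j$ and
$0<\eta<\frac12$. Let $\Gamma\subseteq\{s_j\ge\eta\}$ be a Borel set of lines
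determined by the first $j$ entries. For $|\varepsilon|\le\eta$ and
$\ell\in\Gamma$, replace the threshold $mQ_i$ by $(1+\varepsilon)mQ_i$ for all
$i\ge j$. The thresholds remain nonincreasing and at most $m$, so this is a
calling strategy.

On $\Gamma$, the expected amount called changes by $\varepsilon m(A-A_{j-1})$, by
\eqref{eq:telescope}. The showdown term becomes
$P\min(u,(1+\varepsilon)mQ)$. For $u<m$ it is unchanged, by \eqref{eq:half}. For
$u>m$ it changes by $\varepsilon mA$. The payoff thus changes from $V$ by
\[
\varepsilon m\Big(\int_\Gamma(A-A_{j-1})\,d\lambda-\int_\Gamma A_{j-1}\,d\beta\Big).
\]
By optimality this is nonnegative for both signs of $\varepsilon$, so the two
integrals are equal.

Now let $\eta\to0$. Since $A_{j-1}$ is a positive function of the first $j$
entries, we may divide both measures by it. For every Borel
$\Gamma\subseteq\{s_j>0\}$ determined by the first $j$ entries, we get
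\begin{equation}\label{eq:cyl}
\beta(\Gamma)=\int_\Gamma\Big(\frac A{A_{j-1}}-1\Big)\,d\lambda
=\beta_\lambda(\Gamma).
\end{equation}

Let $\cR_j$ be the set of lines whose last bet is in round $j$. For Borel
$\Delta\subseteq\cR_j$, the set $\Gamma=\{\ell:\ell^j\in\Delta\}$ consists of
$\Delta$ and a subset of $\bigcup_{i>j}\cR_i$. By \eqref{eq:cyl} and downward
induction on $j$, the measures $\beta$ and $\beta_\lambda$ agree on every
$\cR_j$. Both have total mass $1-m$, the latter by \eqref{eq:KA}. So they also
agree at the line $0$. This proves (a).

\subsection{Optimal Calling Strategies}

Let $\rho$ be an optimal calling strategy, and put
$\gamma_j(\ell)=\int_0^1\rho_j(y,\ell)\,dy$. Against $\rho$,
\[
J(x,\ell)=\sum_jB_j\gamma_j-P\int_x^1\rho_k(y,\ell)\,dy,
\]
which is nondecreasing in $x$. The bettor may choose the best of any finite set
of lines. By optimality of $\rho$ and monotone convergence,
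\begin{equation}\label{eq:br}
\int_0^1\sup_{\ell\in\mathcal C}J(x,\ell)\,dx\le\Phi(m)
\quad\text{for every nonempty countable }\mathcal C\subseteq\cR.
\end{equation}

Define $m'$ by $-m'=\sup_\ell J(0,\ell)$. The line $0$ shows that $m'\le1$.
Applying \eqref{eq:br} to single lines gives $-m'\le\Phi(m)<0$. The inequality
$J(0,\ell^j)\le-m'$ reads
\[
P_{j-1}(1+s_j)\gamma_j\ge m'+\sum_{i<j}B_i\gamma_i.
\]
By induction and \eqref{eq:telescope}, $\gamma_j\ge m'Q_j$ for all $j$ and
$\ell$. Hence
\begin{equation}\label{eq:kappa}
J(x,\ell)\ge-m'+m'A-uP+\kappa(\ell),\qquad
\kappa(\ell)=\sum_jB_j(\gamma_j-m'Q_j)\ge0.
\end{equation}

Let $\mathcal C$ contain a dense subset of $\cR$ and a maximizing sequence for
$J(0,\cdot)$. Then $\sup_{\mathcal C}J(x,\cdot)\ge-m'+H(m',x)$ for every $x$.
Now \eqref{eq:br} gives $\Phi(m')\le\Phi(m)$, so $m'=m$.

Finally, suppose that a $z$-efficient line $\ell$, with $z\in(0,1]$, has
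$\kappa(\ell)>0$. Add it to $\mathcal C$. By \eqref{eq:kappa} and the continuity
of $h$, we have $J(x,\ell)>-m+H(m,x)$ on an interval of hands with $u$ near
$mz$. This contradicts \eqref{eq:br}. Thus $\kappa(\ell)=0$, and so
$\gamma_j=mQ_j$ whenever $s_j>0$. This proves (b). \qed

\section{Bet Sizes and Game Value: Complete Proofs}\label{app:menu}

\begin{proof}[Proof of Theorem~\ref{thm:sizes}]
Take a $z$-efficient line and put $\theta=1-2z/Q<1$. Recall that
\[
A=\prod_i(1+p_i),\qquad P=\prod_i\frac{1+p_i}{1-p_i}.
\]
Replacing $p_i$ by $q\in E\setminus\{1\}$ changes $A-zP$ by
\[
\frac{A}{1+p_i}(q-p_i)\Big(1-\frac{2z}{Q(1-q)}\Big)
=\frac{A\,(q-p_i)(\theta-q)}{(1+p_i)(1-q)}.
\]
This cannot be positive. Hence no point of $E$ lies strictly between $p_i$ and
$\theta$, for any $i$. There are four cases.
\begin{itemize}
\item If $\theta<0$, then every $p_i$ is $0$, and $2z=1-\theta>1$.
\item If $\theta\in E$ is not an endpoint of a gap, then every $p_i$ equals
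$\theta$, and $2z=(1-\theta)^{k+1}$.
\item If $\theta$ lies in a gap $(a,b)$, then every $p_i$ is $a$ or $b$. Suppose
$j$ of them equal $b$. Then $a<\theta<b$ is exactly \eqref{eq:j}.
\item If $\theta$ is an endpoint of a gap, then so is every $p_i$. There are
countably many endpoints, so $2z=(1-\theta)Q$ lies in a fixed countable set. We
discard these values of $z$.
\end{itemize}
In the first three cases, $p=1-(2z)^{1/(k+1)}$ satisfies $p<0$, $p\in E$ and
$p\in(a,b)$ respectively. The intervals \eqref{eq:j} are disjoint for different
$j$. So $z$ determines the case, and determines the line up to order. An
efficient line exists and $A-zP$ is symmetric in the entries, so every order is
efficient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We evaluate \eqref{eq:KA} using Theorem~\ref{thm:sizes}. Case (i) contributes
$\frac12$. In case (ii), $A=(1+p)^k$ and $z=\frac12(1-p)^{k+1}$, so the
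contribution is
\[
\frac{k+1}2\int_E(1-p^2)^k\,dp.
\]
In case (iii), the values of $z$ satisfying \eqref{eq:j} form an interval of
length $\frac12(b-a)(1-a)^{k-j}(1-b)^j$. On it, $A=(1+a)^{k-j}(1+b)^j$. The gap
therefore contributes
\[
\frac{b-a}2\sum_{j=0}^k(1-a^2)^{k-j}(1-b^2)^j
=\frac{(1-a^2)^{k+1}-(1-b^2)^{k+1}}{2(a+b)}.
\]
If $b=1$, only $j=0$ occurs, and the other terms of the sum vanish. Altogether
$K=(1+I)/2$. Theorem~\ref{thm:unique} now gives $m=2/(I+1)$ and
$V=\frac12(I-1)/(I+1)$.
\end{proof}

\end{document}
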